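\documentclass{article}
\usepackage{times}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\GQ}{G_\rho}
\newcommand{\KL}{\mathrm{KL}(\rho\|\pi)}
\newcommand{\des}{\operatorname{dis}_\rho}
\newcommand{\eqdef}{\overset{\mbox{\rm\tiny def}}{=}}
\DeclareMathOperator*{\E}{\mathbf{E}}

\title{A Shorter Proof of the PAC-Bayesian\\ Domain Adaptation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the PAC-Bayesian domain adaptation bound of Germain, Habrard, Laviolette and Morvant~\cite{source}. The known proof combines three Catoni-type inequalities. We first cancel the source disagreement against the source risk, after which a single application of Hoeffding's lemma is enough. The inequality obtained in this way is tighter than the original one for every value of its parameters, and allows samples of different sizes.
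\end{abstract}

\section{Introduction}

In domain adaptation (DA), a classifier is trained with labels from a source distribution and then used on a different target distribution. Following the approach of Ben-David et al.~\cite{bendavid}, Germain et al.~\cite{pbda,source} bounded the target risk of the Gibbs classifier by its source risk, a divergence between the domains, and a term that depends on the unseen target labels. The bound of~\cite{source} comes in two forms. The population form is a consequence of an identity of Lacasse et al.~\cite{lacasse}. The sample form contains the population form as a limit, and is where the work lies.

We prove both forms with their original constants. The simplification concerns the sample form: instead of estimating the source risk and the divergence separately, we estimate one quantity, from one side only. Section~\ref{s:setting} fixes the notation. Section~\ref{s:da} states the bound and recalls how it has been proved so far. Our proof is in Section~\ref{s:new}.

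\section{PAC-Bayesian Setting and Notation}
\label{s:setting}

Let $X$ be an input space, $Y=\{-1,+1\}$, and $\Hcal$ a set of voters $h:X\to Y$, with $(h,\xb)\mapsto h(\xb)$ measurable. PAC-Bayesian theory~\cite{mcallester} fixes a prior $\pi$ on $\Hcal$ before the data are seen, and gives guarantees that hold for all posteriors $\rho$ at once. Their cost is $\KL\eqdef\E_{h\sim\rho}\ln\frac{d\rho}{d\pi}(h)$, taken to be $+\infty$ when $\rho$ has no density with respect to $\pi$.

\begin{definition}\rm
Let $P$ be a distribution on $X\times Y$ and $D$ a distribution on $X$. The \emph{risk} of a voter, and the \emph{joint error} and \emph{disagreement} of two voters, are
\begin{gather*}
R_P(h)\eqdef\Pr_{(\xb,y)\sim P}[h(\xb)\ne y],\qquad
e_P(h,h')\eqdef\Pr_{(\xb,y)\sim P}[h(\xb)\ne y,\ h'(\xb)\ne y],\\
R_D(h,h')\eqdef\Pr_{\xb\sim D}[h(\xb)\ne h'(\xb)].
\end{gather*}
Their averages over independent $h,h'\sim\rho$ are written $R_P(\GQ)$, $e_P(\GQ,\GQ)$ and $R_D(\GQ,\GQ)$, where $\GQ$ stands for the Gibbs classifier.
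\end{definition}

We identify a sample with its empirical distribution, so the same notation covers the empirical quantities.

\section{The Domain Adaptation Bound for the Gibbs Classifier}
\label{s:da}

Let $P_s$ and $P_t$ be the source and target distributions on $X\times Y$, with marginals $D_s$ and $D_t$ on $X$. The learner receives a labeled sample $S\sim(P_s)^{m_s}$ and an independent unlabeled sample $T\sim(D_t)^{m_t}$. The \emph{domain disagreement} and the deviation between joint errors are
\[
\des(D,D')\eqdef\big|R_{D'}(\GQ,\GQ)-R_{D}(\GQ,\GQ)\big|,\qquad
\lambda_\rho\eqdef\big|e_{P_t}(\GQ,\GQ)-e_{P_s}(\GQ,\GQ)\big|.
\]
In $\des(S,T)$, the labels of $S$ are ignored. The two forms of the bound are the following.

\begin{theorem}[Theorem 2 of \cite{source}]
\label{thm:pop}
For every distribution $\rho$ on $\Hcal$,
\[
R_{P_t}(\GQ)\ \le\ R_{P_s}(\GQ)+\tfrac12\des(D_s,D_t)+\lambda_\rho\,.
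\]
\end{theorem}

\begin{theorem}[Theorem 3 of \cite{source}]
\label{thm:main}
Fix a prior $\pi$, $\delta\in(0,1]$, $\alpha>0$ and $c>0$. Put $c'=\frac{c}{1-e^{-c}}$ and $\alpha'=\frac{2\alpha}{1-e^{-2\alpha}}$. With probability at least $1-\delta$ over $S\times T\sim(P_s\times D_t)^m$, every $\rho$ on $\Hcal$ satisfies
\[
R_{P_t}(\GQ)\le c'R_S(\GQ)+\frac{\alpha'}{2}\des(S,T)
+\Big(\frac{c'}{c}+\frac{\alpha'}{\alpha}\Big)\frac{\KL+\ln\frac3\delta}{m}
+\lambda_\rho+\frac{\alpha'-1}{2}\,.
\]
\end{theorem}

For the proof of Theorem~\ref{thm:main}, the paper~\cite{source} refers to the technique of~\cite{pbda}. The details appear in~\cite{long} and, in reorganized form, in~\cite{journal}. One starts from Theorem~\ref{thm:pop} and estimates its right-hand side term by term. The source risk is handled by Catoni's theorem~\cite{catoni}. For the domain disagreement, source and target examples are paired, and the difference of disagreements is rescaled to a loss in $[0,1]$. Catoni's theorem is extended to this non-binary loss by a lemma of Maurer~\cite{maurer}, and applied once for each sign of the absolute value. A union bound joins the three estimates.

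Two other papers by the same authors are the closest to our argument. In~\cite{first}, the source risk and a signed domain disagreement are merged into one loss on pairs of voters. The disagreement has coefficient $1$ there, so the cancellation used below does not occur. In~\cite{dalc}, the source joint error and the target disagreement are estimated by two Catoni-type inequalities, to obtain a different DA bound that involves a density ratio. Our observation is that one Hoeffding-type estimate for a combination of these two quantities already gives Theorem~\ref{thm:main}, for all $c$ and $\alpha$.

\section{New Proof}
\label{s:new}

\subsection{Cancelling the Source Disagreement}

Draw $(\xb,y)\sim P$ and $h,h'\sim\rho$ independently, and let $D$ be the marginal of $P$. If $h$ errs, then either both voters err or $h$ errs alone. The voters disagree precisely when one of them errs alone, and by symmetry this one is $h$ half of the time. This is the identity of Lacasse et al.~\cite{lacasse}, on which~\cite{source} also rests:
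\begin{equation}
\label{eq:id}
R_P(\GQ)\ =\ e_P(\GQ,\GQ)+\tfrac12R_D(\GQ,\GQ)\,.
\end{equation}
We now allow the second term to be measured on another distribution $D'$ on $X$:
\[
L_\rho(P,D')\ \eqdef\ e_P(\GQ,\GQ)+\tfrac12R_{D'}(\GQ,\GQ)\,.
\]
By Eq.~\eqref{eq:id}, $R_{P_t}(\GQ)$ and $L_\rho(P_s,D_t)$ differ only in their joint error, while $L_\rho(P,D')$ and $R_P(\GQ)$ differ only in their disagreement. Hence, for all $\rho$, $P$ and $D'$,
\begin{align}
R_{P_t}(\GQ)\ &\le\ L_\rho(P_s,D_t)+\lambda_\rho\,,\label{eq:in}\\
L_\rho(P,D')\ &\le\ R_P(\GQ)+\tfrac12\des(D,D')\,.\label{eq:out}
\end{align}
Taking $(P,D')=(P_s,D_t)$ proves Theorem~\ref{thm:pop}. So far we have only cut the argument of~\cite{source} in two. The gain comes from passing to the samples \emph{between} the two steps, where there is no source disagreement and no absolute value to estimate.

\subsection{A Single PAC-Bayesian Bound}

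We use Hoeffding's lemma~\cite{hoeffding} for a Bernoulli variable $A$ of mean $p$:
\begin{equation}
\label{eq:hoeffding}
\E\, e^{u(p-A)}\ \le\ e^{u^2/8}\qquad\text{for all real }u.
\end{equation}
Indeed, the logarithm of the left-hand side vanishes at $u=0$ together with its derivative, and its second derivative is $r(1-r)\le\frac14$, where $r=pe^{-u}/(1-p+pe^{-u})$. The passage from Eq.~\eqref{eq:hoeffding} to a bound for all posteriors is the standard one (see~\cite{alquier}), applied to pairs of voters as in~\cite{lacasse}. We write it out in full.

\begin{theorem}
\label{thm:new}
Fix a prior $\pi$, $\delta\in(0,1]$ and $\gamma>0$. Put $v=\frac1{8m_s}+\frac1{32m_t}$. With probability at least $1-\delta$ over $(S,T)\sim(P_s)^{m_s}\times(D_t)^{m_t}$, every $\rho$ on $\Hcal$ satisfies
\[
R_{P_t}(\GQ)\ \le\ R_S(\GQ)+\tfrac12\des(S,T)+\frac{2\,\KL+\ln\frac1\delta}{\gamma}+\lambda_\rho+\gamma v\,.
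\]
\end{theorem}

\begin{proof}
For a fixed pair of voters, let
\[
\Delta(h,h')\ \eqdef\ \big[e_{P_s}(h,h')-e_S(h,h')\big]+\tfrac12\big[R_{D_t}(h,h')-R_T(h,h')\big].
\]
This is a weighted sum of independent terms of the form $\E A-A$ with $A$ Bernoulli: $m_s$ terms have weight $\frac1{m_s}$, and $m_t$ terms have weight $\frac1{2m_t}$. Thus Eq.~\eqref{eq:hoeffding} gives $\E_{S,T}e^{\gamma\Delta(h,h')}\le e^{\gamma^2v}$. We average over $(h,h')\sim\pi^2$ and apply Markov's inequality. With probability at least $1-\delta$,
\[
Z\ \eqdef\E_{(h,h')\sim\pi^2}e^{\gamma\Delta(h,h')}\ \le\ e^{\gamma^2v}/\delta\,.
\]
On this event, take any $\rho$ with $\KL<\infty$ (otherwise there is nothing to prove), and let $f=d\rho/d\pi$. By Jensen's inequality,
\[
\gamma\big[L_\rho(P_s,D_t)-L_\rho(S,T)\big]-2\,\KL
\ =\E_{(h,h')\sim\rho^2}\ln\frac{e^{\gamma\Delta(h,h')}}{f(h)f(h')}
\ \le\ \ln Z\ \le\ \gamma^2v+\ln\tfrac1\delta\,.
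\]
Insert this bound on $L_\rho(P_s,D_t)$ in Eq.~\eqref{eq:in}, and apply Eq.~\eqref{eq:out} with $(P,D')=(S,T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $m_s=m_t=m$ and $\gamma=2\alpha m$, Theorem~\ref{thm:new} reads
\begin{equation}
\label{eq:final}
R_{P_t}(\GQ)\ \le\ R_S(\GQ)+\frac12\des(S,T)+\frac1\alpha\cdot\frac{\KL+\frac12\ln\frac1\delta}{m}+\lambda_\rho+\frac{5\alpha}{16}\,.
\end{equation}
We have $c'\ge1$ because $1-e^{-c}\le c$, and $\alpha'=\alpha+\frac{\alpha}{\tanh\alpha}\ge\alpha+1$ because $\tanh\alpha\le\alpha$. Therefore each of the five terms on the right of Eq.~\eqref{eq:final} is at most the corresponding term of Theorem~\ref{thm:main}.
\end{proof}

\subsection{On the Parameters $c$ and $\alpha$}

Catoni's inequality is sharper than Hoeffding's when the risk is small, so it may be surprising that nothing is lost by dropping it. The reason is the additive term $\frac12(\alpha'-1)\ge\frac\alpha2$ of Theorem~\ref{thm:main}. The earlier proof spends this term on the domain disagreement alone. After the cancellation, a source example contributes a single indicator, and the smaller amount $\frac{5\alpha}{16}$ covers both samples entirely.

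In particular, the parameter $c$ is not needed. Whatever its value, the bound of Theorem~\ref{thm:main} exceeds that of Eq.~\eqref{eq:final} by at least
\[
(c'-1)\,R_S(\GQ)+\frac{c'}{c}\cdot\frac{\KL+\ln\frac3\delta}{m}+\frac{3\alpha}{16}
\]
whenever $\KL$ is finite. The term $\lambda_\rho$ is unchanged, so its chi-squared estimate in~\cite[Proposition~4]{source} applies equally to Theorem~\ref{thm:new}.

\end{document}
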